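# RANK IS HARD TO USE: CONDITIONAL COMPUTATIONAL BARRIERS AT SINGULAR POLICY TIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank constraint can lower the regret of choosing between two tied policies by a polynomial factor that efficient algorithms may be unable to detect or obtain. We study the local Gaussian game of a $C_2$-equivariant MDP whose unknown block has $d$ columns, rank at most $r$, and arbitrary entrywise Fisher weights. For $r\le\sqrt d$ and every radius $R\ge1$, we determine the largest possible saving up to universal constants. At rank one and infinite radius it has order $\sqrt{d/\log d}$, and horizon two suffices. For every fixed rank and every $R\ge1$, approximating the game value within $d^{1/2-\varepsilon}$ is NP-hard, whereas the gradient norm gives a factor $\sqrt d$. Under the planted clique hypothesis, again at fixed rank, no polynomial-time algorithm given the model and data always comes within $d^{-\varepsilon}\min\{R,\sqrt d\}$ of minimax regret. A coin flip or the plug-in rule achieves $\min\{3R,\sqrt d\}$. Under a nonuniform partite version of the hypothesis, explicit models retain a gap of $d^{1/4-\varepsilon}$ at radius $\sqrt d$ after unlimited preprocessing.

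## 1 INTRODUCTION

Rank is hard to use. Anonymous (2027), henceforth [RNE], reduces local policy selection in a structured MDP to a Gaussian game on a cone. It constructs tasks whose fixed-radius regrets differ by $\Theta_R(\sqrt{d/r})$ and gives an exponential-time solver for the game. It leaves open whether the rank geometry permits polynomial-time computation.

The explicit formulas in [RNE] need separable Fisher weights. However, an individual transition probability is measured with a variance that depends on both its row and its column. Even at the simplest singular center, the resulting observation can be

$$Y_{ij}=\Theta_{ij}+s_{ij}\xi_{ij},\qquad \operatorname{rank}\Theta\le r, \tag{1}$$

with independent standard Gaussians $\xi_{ij}$ and an arbitrary positive profile $s$. We determine how much the rank constraint can save in this game and prove limits on how much of that saving is computationally accessible.

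**Headline result: trivial algorithms have the optimal exponents.** Fix the rank and let $R\ge1$. The worst-case approximation factors for polynomial time are, up to $d^{\varepsilon}$,

$$\boxed{\begin{array}{ll}\text{computing the minimax regret:}&\sqrt d\quad(\text{if P}\ne\text{NP}),\\ \text{selecting a policy:}&\min\{R,\sqrt d\}\quad(\text{under planted clique}).\end{array}} \tag{2}$$

Both factors are achieved by procedures that ignore the rank constraint. The lower bounds need only two policies, two actions, a group of order two, and transition probabilities that are at least inverse polynomial in $d$.

**Second result: the largest rank-diffusion gap.** For $r\le\sqrt d$ and $R\ge 1$, the greatest factor that rank can save in (1) has order

$$\frac{\sqrt d}{\min\{R\sqrt r,\ r\sqrt{\log(1+d/r^2)}\}}.$$

At bounded radius this is the factor $\sqrt{d/r}$ of [RNE]. Our constants do not depend on $R$, and our realization has horizon two rather than $d^2+1$.

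**Relation to prior work.** Gillis & Glineur (2011) prove NP-hardness of weighted rank-one approximation to inverse-polynomial additive accuracy. We borrow their use of heavy weights to force a biclique support. Planted clique reductions for statistical problems were developed by Berthet & Rigollet (2013), Ma & Wu (2015), and Brennan et al. (2018). The expression $r\sqrt{\log(1+d/r^2)}$ is the rate for estimating the sum of a sparse vector (Cai & Low, 2004; Collier et al., 2017). Our contribution is to bring these tools to bear on a pure rank constraint, with no sparsity assumption, and to obtain matching exponents for policy regret.

## 2 WEIGHTED RANK GAMES AND THEIR REALIZATION

An *instance* consists of a gradient $G\in\mathbb R^{m\times d}$ with $G\ne0$, noise levels $s_{ij}>0$, and a rank budget $r\ge1$. Put

$$L(\Theta)=\langle G,\Theta\rangle,\qquad \|\Theta\|_s^2=\sum_{i,j}\Theta_{ij}^2/s_{ij}^2 .$$

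The quantity $L(\Theta)$ is half the first-order value gap between the policies. A possibly randomized rule $\delta$ observes (1) and outputs a sign. For $R\in[1,\infty]$, its risk and the game value are

$$\boxed{\rho_R(\delta)=\sup_{\operatorname{rank}\Theta\le r,\ \|\Theta\|_s\le R}2|L(\Theta)|\,\mathbb P_\Theta\{\delta(Y)\ne\operatorname{sgn}L(\Theta)\},\qquad \mathfrak R_R=\inf_\delta\rho_R(\delta).} \tag{3}$$

The whitened gradient norm and the restricted width are

$$\nu=\Big(\sum_{i,j}s_{ij}^2G_{ij}^2\Big)^{1/2},\qquad \omega=\sup\{|L(\Theta)|:\operatorname{rank}\Theta\le r,\ \|\Theta\|_s\le1\}.$$

Let $c_*=\max_{t\ge0}2t\Phi(-t)\approx0.34$. The maximum is attained at $t\approx0.75$.

**Lemma 2.1** (Baseline bounds)**.** *For $R\ge1$,*

$$c_*\nu/\sqrt d\ \le\ c_*\omega\ \le\ \mathfrak R_R\ \le\ \min\{R\omega,\ c_*\nu\}. \tag{4}$$

*The coin flip has risk $R\omega$, and the plug-in rule $\operatorname{sgn}\langle G,Y\rangle$ has risk at most $c_*\nu$. They are therefore within factors $3R$ and $\sqrt d$ of minimax, respectively.*

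Without a rank constraint, $\omega=\nu$ and the value is exactly $c_*\nu$. Thus $c_*\nu/\mathfrak R_R$ is the factor saved by rank.

**Proposition 2.2** (MDP realization)**.** *Let $m=d$ and $\max s_{ij}\le1$. Suppose*

$$G=\sum_{t=1}^h\mathbf 1_{A_t}b_t^\top,\qquad A_t\subseteq[d],\quad \|b_t\|_\infty\le1.$$

*There is an MDP in the framework of [RNE] with $3d+1$ states, two actions, horizon $h+1$, rewards in $[-1,1]$, and two tied candidate policies, with the following properties.*

1. *Its transition class is $C_2$-equivariant with sign-block rank at most $r$. The center depends only on $s$, and its probabilities are at least $\min s_{ij}^2/(8d)$.*
2. *For each finite $R$, its scaled local minimax regret converges to $\beta_d\mathfrak R_R$, where $\beta_d>0$ depends only on $d$.*
3. *Rules pass between its limit game and (3), with no increase in risk apart from this rescaling, by discarding coordinates or appending pure noise.*

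Multiplying $s$ by a constant multiplies $\nu$, $\omega$ and $\mathfrak R_R$ by that constant, so the bound on $s$ is only a normalization. The gradient $\mathbf 1\mathbf 1^\top$ needs horizon two, and $I_d$ needs horizon $d+1$.

## 3 THE LARGEST RANK-DIFFUSION GAP

Write $\psi=\min\{R\sqrt r,\ r\sqrt{\log(1+d/r^2)}\}$.

**Theorem 3.1** (Extremal saving)**.** *Let $1\le r\le\sqrt d$ and $R\in[1,\infty]$. There are universal constants $c,C>0$ such that every instance with $d$ columns satisfies*

$$\boxed{\mathfrak R_R\ge c\,\nu\,\psi/\sqrt d.} \tag{5}$$

*The square instance with $G=\mathbf 1\mathbf 1^\top$, $s_{ii}=1$, and $s_{ij}=d^{-3}$ for $i\ne j$ satisfies $\mathfrak R_R\le C\nu\psi/\sqrt d$. If instead $r\ge\sqrt d$, every instance satisfies $\mathfrak R_\infty\ge c\nu$.*

**Corollary 3.2** (A matched pair at horizon two)**.** *For $r\le\sqrt d$, there are two horizon-two tasks that differ only in their terminal rewards and have the same whitened comparison-gradient norm. The ratio of their limiting regrets has order $\sqrt d/\psi$, uniformly over $R\ge1$.*

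**Why the gap survives at large radius.** Precise off-diagonal measurements do not identify the diagonal. They do force two rank-$r$ explanations of the data to nearly agree on all but $2r$ diagonal entries, so rank acts as sparsity. Conversely, every rank cone contains all matrices with $r$ nonzero columns, and this prevents any larger saving.

## 4 HARDNESS OF THE GAUSSIAN BENCHMARK

**Theorem 4.1** (Optimal inapproximability)**.** *Fix $r\ge1$ and $\varepsilon\in(0,1/4)$. For instances with $G=I_d$ and $s_{ij}\in\{d^{-3},1,d\}$, it is NP-hard to distinguish*

$$\boxed{\mathfrak R_1\ge d^{-\varepsilon}\nu\qquad\text{from}\qquad\mathfrak R_\infty\le d^{-1/2+\varepsilon}\nu.} \tag{6}$$

*Consequently, for every $\varepsilon>0$, it is NP-hard to approximate $\omega$, or $\mathfrak R_R$ at any prescribed radius $R\in[1,\infty]$, within $d^{1/2-\varepsilon}$.*

By (4), the number $c_*\nu$ approximates $\mathfrak R_R$ within $\sqrt d$, so the exponent is optimal. The exchange method of [RNE, Appendix M] needs an oracle for the worst-case risk of a given rule. Theorem 4.1 shows that even a very crude oracle is NP-hard for the coin flip, whose risk is $R\omega$.

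At rank one the connection with graphs is exact. Let $\alpha(F)$ denote the independence number of a graph $F$ on $[d]$.

**Proposition 4.2** (Width and independence number)**.** *Let $r=1$ and $G=I_d$. Set $s_{ij}=1$ when $i=j$ or $ij$ is an edge of $F$, and $s_{ij}=\tau\ge1$ otherwise. Then*

$$\omega^{-2}=\tau^{-2}+(1-\tau^{-2})/\alpha(F).$$

In particular, two variance levels with ratio $d$ already give $\alpha(F)/2\le\omega^2\le\alpha(F)$.

## 5 HARDNESS OF NEAR-MINIMAX RULES

Hardness of the value does not imply hardness of deciding well. At bounded radius, for example, the coin flip is within a constant of minimax. We now show that computation limits the decision itself as the radius grows.

An algorithm receives the rational instance, the radius, and polynomially many binary digits of each entry of $Y$. Call a sequence of tests *successful* if the sum of its two error probabilities is at most $2/3$ for all large input sizes.

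**Hypothesis PC.** For every fixed $\zeta\in(0,1/2)$, no randomized polynomial-time test successfully distinguishes $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\zeta}\rceil$ uniformly chosen vertices.

**Theorem 5.1** (Optimal computational regret gap)**.** *Assume PC. Fix $r\ge1$, $\varepsilon\in(0,1)$, and a polynomial-time computable sequence of integers $R=R_d\ge1$. No randomized polynomial-time algorithm $\delta$ satisfies*

$$\boxed{\rho_R(\delta)\le d^{-\varepsilon}\min\{R,\sqrt d\}\ \mathfrak R_R} \tag{7}$$

*for all large $d$ and all square instances with $G=\mathbf 1\mathbf 1^\top$ and $s_{ij}\in\{d^{-3},1\}$.*

These instances have horizon two. Lemma 2.1 matches (7) up to a factor $3d^{\varepsilon}$.

**Why the rank constraint cannot be exploited.** We make the set of noisy cells random, with one planted block. Up to negligible entries, the difference between two low-rank explanations of the precise cells is then confined to that block and $O_r(\log d)$ rows and columns. A rule that knows the block gains almost the full factor $\sqrt d$. A rule that gains polynomially on signals supported there yields a test for planted clique.

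This argument leaves open the possibility that expensive preprocessing could produce a fast rule. The next theorem limits that possibility under a nonuniform form of the partite hypothesis of Brennan & Bresler (2020).

**Hypothesis PPC.** Fix any $\zeta\in(0,1)$ and let $k=\lceil n^{1-\zeta}\rceil$. Consider a uniformly random $k$-partite graph with given parts of size $n$. No polynomial-size randomized circuits successfully distinguish it from the same graph with a clique planted on one uniformly chosen vertex of each part.

**Theorem 5.2** (A gap after preprocessing)**.** *Assume PPC, and fix $r\ge1$ and $\varepsilon\in(0,1/4)$. There is an explicit sequence of instances with $d\to\infty$, $G=I_d$, and $s_{ij}\in\{d^{-3},1\}$ for which no polynomial-size randomized circuits satisfy*

$$\rho_{\sqrt d}(\delta)\le d^{1/4-\varepsilon}\,\mathfrak R_{\sqrt d}$$

*on all sufficiently large members of the sequence.*

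## 6 RELATED WORK, SCOPE, AND CONCLUSION

**Closest antecedents.**

| Prior line | Ingredient or overlap | Added here |
|---|---|---|
| [RNE] | Limit game; width under separable weights; fixed-radius gap | Extremal gap at all radii $R\ge1$; computational lower bounds |
| Weighted approximation and completion (Gillis & Glineur, 2011; Tan, 2008; Chawin & Haviv, 2025) | Biclique gadgets; cliques counted on the diagonal; perturbed identity matrices | Optimal multiplicative hardness of width and minimax regret |
| Sparse functionals (Collier et al., 2017; Xie & Huang, 2025) | Thresholding and sparse priors, including unequal loadings | Sparsity as the extremal effect of rank under entrywise weights |
| Minrank of random graphs (Golovnev et al., 2018) | Random zero patterns force large rank | An elementary, noise-stable version at fixed rank |
| Average-case reductions (Ma & Wu, 2015; Brennan et al., 2018, 2019) | Gaussianization of bits; hiding the diagonal by padding | One planted graph generates both the Fisher weights and the data |
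| Inhomogeneous spiked models (De & Kunisky, 2025) | Low-degree detection bounds for given priors | Reductions for worst-case regret over the whole rank cone |

**Scope.** The results concern the limiting Gaussian game and a class of two candidate policies. We do not prove finite-sample or full-policy versions. The hardness theorems fix $r$ and use noise ratios polynomial in $d$, so they do not exclude efficient methods for separable weights or bounded noise ratios. The rules that witness small minimax regret are not claimed to be efficient.

**Open directions.** We do not know whether the exponent $1/4$ in Theorem 5.2 is optimal. It also remains to find the computational exponents when $r$ grows polynomially with $d$.

**Conclusion.** At fixed rank, a singular tie can be almost $\sqrt d$ times easier than its unconstrained version, at every radius $R\ge1$. Under the stated hypotheses, efficient algorithms can neither recognize this saving nor improve polynomially on the worst-case guarantees of the coin flip and the plug-in rule.

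## A NOTATION AND BASIC BOUNDS

Throughout, $\eta=d^{-3}$, and $C_r$ denotes a constant depending only on $r$. Approximate minimizers over rank-$\le r$ matrices are taken from a fixed countable dense subset, which makes them measurable.

### A.1 Proof of Lemma 2.1

Put $\gamma_j=(\sum_i s_{ij}^2G_{ij}^2)^{1/2}$, so that $\sum_j\gamma_j^2=\nu^2$. For $\theta\in\mathbb R^d$ supported on $\{j:\gamma_j>0\}$, define

$$\Theta_{ij}=\theta_j\,s_{ij}^2G_{ij}/\gamma_j, \tag{8}$$

with the other columns zero. Then $\|\Theta\|_s=\|\theta\|_2$ and $L(\Theta)=\sum_j\gamma_j\theta_j$. The rank of $\Theta$ is at most the number of nonzero entries of $\theta$. Hence $\omega\ge\max_j\gamma_j\ge\nu/\sqrt d$.

Let $\Theta^*$ attain $\omega$, with $\|\Theta^*\|_s=1$. For $t\le1$, the least average error in testing $\pm t\Theta^*$ is $\Phi(-t)$, and an error costs $2t\omega$. This gives $\mathfrak R_R\ge c_*\omega$, as in [RNE, Theorem H.4]. The coin flip has regret $|L(\Theta)|$, whose supremum is $R\omega$. The plug-in rule has regret $2|L|\Phi(-|L|/\nu)\le c_*\nu$. □

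### A.2 From estimation to selection

If $\operatorname{sgn}\widehat L$ is wrong, then $|\widehat L-L|\ge|L|$. Therefore

$$\text{the regret of }\operatorname{sgn}\widehat L\text{ at }\Theta\text{ is at most }2\,\mathbb E_\Theta|\widehat L-L(\Theta)|. \tag{9}$$

**Lemma A.1** (Minimum distance)**.** *Let $N$ be the maximum of the absolute values of $M$ linear forms, each having variance at most one under the noise in (1). Suppose $|L(D)|\le K N(D)$ for all $D$ of rank at most $2r$. Then $\mathfrak R_\infty\le4K\sqrt{2\log(2M)}$.*

*Proof.* Let $\widehat\Theta$ minimize $N(Y-\cdot)$ over rank-$\le r$ matrices to accuracy $a>0$. Then $N(\widehat\Theta-\Theta)\le2N(Y-\Theta)+a$. The Gaussian maximal inequality gives $\mathbb EN(Y-\Theta)\le\sqrt{2\log(2M)}$. Apply (9) to $L(\widehat\Theta)$ and let $a\downarrow0$. □

**Lemma A.2** (Diagonal dominance)**.** *A matrix of rank at most $2r$ has no square submatrix of order $2r+1$, in any ordering of rows and columns, whose diagonal entries exceed $2r\eta$ in magnitude while its other entries are at most $\eta$ in magnitude.*

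*Proof.* Such a submatrix is strictly diagonally dominant and hence nonsingular. □

## B MDP REALIZATION

We use the following consequence of [RNE, Theorems 2.1, 2.3 and 2.4]. Consider a strictly positive $C_2$-equivariant center with zero sign block, sampled with invariant row weights $w_x>0$. Its tangent cone is the product of the normalized trivial sector and the rank-$\le r$ sign blocks. At finite radius, the scaled local minimax regret converges to the value of the Gaussian game on this cone. The norm and the policy derivatives in that game are

$$\|u\|^2=\sum_xw_x\sum_{z}\frac{u(z\mid x)^2}{P_0(z\mid x)},\qquad \ell_\pi(u)=\sum_t\sum_xd_t^\pi(x)\sum_z u(z\mid x)V_{t+1}^\pi(z), \tag{10}$$

where $d_t^\pi$ is the state–action occupancy and $V_t^\pi$ is the continuation value.

*Proof of Proposition 2.2.* **Model.** The states are contexts $i\in[d]$, outcomes $(j,\sigma)\in[d]\times\{\pm1\}$, and one extra state $\star$. The actions are $a\in\{\pm1\}$. The nontrivial group element flips $a$ and $\sigma$, and fixes the contexts and $\star$. From context $i$, under either action, set

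$$P_0(i'\mid i,a)=\frac1{2d},\qquad P_0((j,\sigma)\mid i,a)=\frac{s_{ij}^2}{8d}.$$

The remaining mass, at least $1/4$, goes to $\star$. From every other state use the same formulas with $s_{ij}$ replaced by one. This kernel is positive and equivariant, and its sign block is zero.

Sample all rows with the same weight $w=1/(6d+2)$. The initial law gives mass $1/(2d)$ to each context and mass $1/2$ to $\star$.

At time $t\le h$, policy $\pi^\pm$ plays $\pm1$ at contexts in $A_t$. Both policies play $+1$ elsewhere. The reward at time $t+1$ is $\sigma b_t(j)$ at outcome $(j,\sigma)$, and all other rewards are zero.

Every reward is odd in $\sigma$ and so has zero conditional mean under $P_0$. Hence $V_{t+1}^{\pi^\pm}$ equals the reward at time $t+1$, and both policies have value zero. The two policies induce the same state laws. Each context has probability $1/(2d)$ at every time.

**Geometry.** On context rows, a sign-sector perturbation has the form

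$$u((j,\sigma)\mid i,a)=a\sigma\Delta_{ij}.$$

Up to a scalar, its full sign block consists of $\Delta$ and $2d+1$ further rows. Trivial-sector perturbations are even in $\sigma$, so they are Fisher-orthogonal to sign-sector perturbations and have zero derivative in (10). Different rows of the sign block are also orthogonal.

By (10), $\Delta$ contributes $32dw\|\Delta\|_s^2$ to the squared norm, and

$$\tfrac12(\ell_{\pi^+}-\ell_{\pi^-})(u)=\frac12\sum_t\sum_{i\in A_t}\frac1{2d}\sum_j4\Delta_{ij}b_t(j)=\frac1d\langle G,\Delta\rangle .$$

Put $\Theta=\sqrt{32dw}\,\Delta$ and $\beta_d=1/(d\sqrt{32dw})$. The limit game is then (3) with gradient $\beta_dG$, together with extra coordinates that do not enter the loss.

Deleting those coordinates increases neither rank nor norm, so a rule may ignore them. Conversely, nature may set them to zero, in which case their observations are independent noise that a rule can simulate. This proves the equality of values and the transfer of rules. □

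## C THE EXTREMAL SAVING

### C.1 Lower bound in Theorem 3.1

Normalize $\nu=1$ and use the submodel (8). Put

$$\kappa=r/\sqrt d\le1,\qquad \mu^2=\min\Big\{\frac{R^2}r,\ \log\Big(1+\frac1{80\kappa}\Big)\Big\}.$$

We prove that $\mathfrak R_R\ge\mu\kappa/4$. This implies (5), because $\log(1+x/80)\ge\frac1{160}\log(1+x^2)$ for $x\ge0$.

If $\max_j\gamma_j>\sqrt\kappa$, then $\mathfrak R_R\ge c_*\sqrt\kappa\ge\mu\kappa/4$. Assume from now on that $\max_j\gamma_j\le\sqrt\kappa$.

**Prior.** Make $r$ independent draws. Each returns $j$ with probability $\gamma_j/\sqrt d$ and is blank otherwise, which is possible since $\sum_j\gamma_j\le\sqrt d$. Let $S$ be the set of returned indices, and put $p_j=\kappa\gamma_j\le1$. Then

$$\mathbb P(j\in S)\ge1-e^{-p_j}\ge p_j/2,\qquad \mathbb P(U\subseteq S)\le p^U:=\prod_{j\in U}p_j .$$

The second inequality is a union bound over assignments of distinct draws to the elements of $U$.

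Let $\theta=\mu\mathbf 1_S$. Both $\theta$ and $-\theta$ are feasible. The gap $L=\mu\sum_{j\in S}\gamma_j$ is nonnegative and satisfies $\mathbb EL\ge\mu\kappa/2$.

**Bayes risk.** Let $\Lambda_\theta$ be the likelihood ratio against pure noise, so that $\mathbb E_0\Lambda_\theta\Lambda_{\theta'}=e^{\langle\theta,\theta'\rangle}$. Define $f_\pm=\mathbb E_S[L\Lambda_{\pm\theta}]$. Under the prior that multiplies $\theta$ by a uniform sign, every rule has average regret at least

$$\mathbb E_0\min(f_+,f_-)=\mathbb EL-\tfrac12\mathbb E_0|f_+-f_-|\ge\mathbb EL-\sqrt{\mathbb E\big[LL'\sinh(\mu^2|S\cap S'|)\big]}, \tag{11}$$

where $(S',L')$ is an independent copy of $(S,L)$.

Put $\lambda=e^{\mu^2}-1\le1/(80\kappa)$. Since $\sinh x\le e^x-1$ for $x\ge0$, the expectation under the square root is at most

$$\sum_{U\ne\varnothing}\lambda^{|U|}\big(\mathbb E[L\mathbf 1_{\{U\subseteq S\}}]\big)^2 .$$

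For nonempty $U$,

$$\mathbb E[L\mathbf 1_{\{U\subseteq S\}}]=\mu\sum_j\gamma_j\mathbb P(U\cup\{j\}\subseteq S)\le\mu p^U(|U|\sqrt\kappa+\kappa)\le2\mu|U|\sqrt\kappa\,p^U .$$

Also $\sum_{|U|=t}(p^U)^2\le\kappa^{2t}/t!$. With $z=\lambda\kappa^2\le\kappa/80$, the sum is therefore at most

$$4\mu^2\kappa\sum_{t\ge1}\frac{t^2z^t}{t!}=4\mu^2\kappa\,z(1+z)e^z\le\frac{\mu^2\kappa^2}{16}.$$

Substituting into (11) gives $\mathfrak R_R\ge\mu\kappa/4$. For $r\ge\sqrt d$, restrict nature to rank $\lfloor\sqrt d\rfloor$ and take $R=\infty$. □

### C.2 Upper bound in Theorem 3.1

Here $\nu\ge\sqrt d$, so it suffices to prove $\mathfrak R_R\le C\psi$.

If $\operatorname{rank}\Theta\le r$ and $\|\Theta\|_s\le1$, then $\|\Theta\|_{\mathrm F}\le1$ and $|\operatorname{tr}\Theta|\le\sqrt r$. The off-diagonal entries sum to at most $d\eta$ in magnitude. Thus $\omega\le2\sqrt r$, and the coin flip has risk at most $2R\sqrt r$.

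For the other term of $\psi$, write $\operatorname{off}$ for the off-diagonal part of a matrix. Using only $\operatorname{off}Y$, choose $\Theta^0$ of rank at most $r$ that minimizes $\|\operatorname{off}(Y-\Theta^0)\|_{\mathrm F}$ to accuracy $\eta$. Put $D=\Theta-\Theta^0$ and $e=\|\operatorname{off}D\|_{\mathrm F}$. The triangle inequality gives $\mathbb Ee\le3d\eta$.

The diagonal part of $D$ is within operator norm $e$ of a matrix of rank at most $2r$. By Weyl's inequality, all but $2r$ of its entries have magnitude at most $e$.

Let $t=\sqrt{2\log(1+d/r^2)}>1$ and $h_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. Define

$$\widehat L=L(\Theta^0)+\sum_i h_t(Y_{ii}-\Theta^0_{ii}).$$

Condition on $\operatorname{off}Y$. This fixes $D$ and leaves the diagonal noise independent standard Gaussian. The error $\widehat L-L(\Theta)$ has three parts.

- Each of the at most $2r$ exceptional diagonal entries contributes at most $t+|\xi_{ii}|$.
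- Each other diagonal entry contributes $h_t(\xi_{ii})$, up to an error $2e$. These variables are independent and centered, with variance at most $e^{-t^2/2}\le r^2/d$. Their sum has expected magnitude at most $r$.
- The off-diagonal entries of $D$ contribute at most $de$.

Consequently,

$$\mathbb E|\widehat L-L|\le2r(t+1)+r+9d^2\eta\le14rt.$$

Equation (9) completes the proof. □

*Proof of Corollary 3.2.* Use the profile of Theorem 3.1 and the gradients $\mathbf 1e_1^\top$ and $\mathbf 1\mathbf 1^\top$, each normalized to have $\nu=1$. Both have the form required by Proposition 2.2 with $h=1$ and $A_1=[d]$. The resulting tasks differ only in $b_1$. The first gradient occupies one column, so $\omega=\nu$ and its value is $c_*$. The second has value of order $\psi/\sqrt d$ by Theorem 3.1. □

## D INAPPROXIMABILITY

We use two published results.

- For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $d$-vertex graphs with $\alpha\ge d^{1-\zeta}$ from those with $\alpha\le d^\zeta$ (Zuckerman, 2007).
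- A graph with no clique of size $a+1$ and no independent set of size $b+1$ has fewer than $\binom{a+b}a$ vertices (Erdős & Szekeres, 1935).

*Proof of Theorem 4.1.* Given $F$ on $[d]$, take $G=I_d$ and $s_{ii}=1$. Set $s_{ij}=\eta$ on edges and $s_{ij}=d$ on nonedges. Then $\nu=\sqrt d$. Write $\alpha=\alpha(F)$.

For a maximum independent set $S$, the matrix $\Theta=\mathbf 1_S\mathbf 1_S^\top$ has $L(\Theta)=\alpha$ and

$$\|\Theta\|_s^2\le\alpha+\alpha^2/d^2\le2\alpha.$$

Hence

$$\mathfrak R_1\ge c_*\sqrt{\alpha/2}. \tag{12}$$

For the reverse direction, let $N(D)=\max_{i,j}|D_{ij}|/s_{ij}$. Suppose $\operatorname{rank}D\le2r$ and $N(D)\le1$. By Lemma A.2, the set $B=\{i:|D_{ii}|>2r\eta\}$ contains no clique of size $2r+1$. It also contains no independent set of size $\alpha+1$. Thus

$$|B|<\binom{2r+\alpha}{2r}\le(\alpha+1)^{2r},\qquad |\operatorname{tr}D|\le|B|+2r\eta d\le2(\alpha+1)^{2r}.$$

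By homogeneity, Lemma A.1 applies and yields

$$\mathfrak R_\infty\le8(\alpha+1)^{2r}\sqrt{2\log(2d^2)}. \tag{13}$$

Take $\zeta=\varepsilon/(4r)$. For large $d$, the case $\alpha\ge d^{1-\zeta}$ gives $\mathfrak R_1\ge d^{1/2-\varepsilon}$ by (12). The case $\alpha\le d^\zeta$ gives $\mathfrak R_\infty\le d^\varepsilon$ by (13). This proves (6).

The approximation statements follow because $\varepsilon$ is arbitrary, $\mathfrak R_1\le\mathfrak R_R\le\mathfrak R_\infty$, and $c_*\omega\le\mathfrak R_1\le\omega$. □

*Proof of Proposition 4.2.* The weight matrix $W_{ij}=s_{ij}^{-2}$ is symmetric and equals

$$W=\tau^{-2}\mathbf 1\mathbf 1^\top+(1-\tau^{-2})(I+A_F),$$

where $A_F$ is the adjacency matrix. For $\Theta=uv^\top$, put $x_i=|u_iv_i|$. Then $|L(\Theta)|\le\sum_ix_i$ and

$$\|\Theta\|_s^2=\tfrac12\sum_{i,j}W_{ij}(u_i^2v_j^2+u_j^2v_i^2)\ge x^\top Wx.$$

Both are equalities when $u_i=v_i=\sqrt{x_i}$. Thus $\omega^{-2}$ is the minimum of $x^\top Wx$ over the probability simplex. The theorem of Motzkin & Straus (1965) states that the minimum of $x^\top(I+A_F)x$ over that simplex is $1/\alpha(F)$. □

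## E COMPUTATIONAL LOWER BOUNDS FOR RULES

### E.1 Two reduction tools

The first tool is a form of the Gaussianization device of Ma & Wu (2015) and Brennan et al. (2018).

**Lemma E.1** (Truncated shift)**.** *Let $p\in\{1,2\}$ and $0<\mu\le1/\log d$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. Let $f$ be the density of $N(\mu\mathbf 1,I_p)$ conditioned on its coordinate sum being at most $1/(3\mu)$. For large $d$, $f\le\frac32\varphi$, and $f$ is within total variation $d^{-3}$ of $N(\mu\mathbf 1,I_p)$.*

*Proof.* The discarded event has probability at most $e^{-c\log^2d}$. On its complement, the likelihood ratio of the shifted Gaussian to $\varphi$ is at most $e^{1/3}<1.4$. □

In particular, $3\varphi-2f$ and $2\varphi-f$ are probability densities. Along the direction $\mathbf 1$, their distribution functions are explicit in $\Phi$. In the orthogonal direction, when $p=2$, they are independent standard Gaussian. All samples below can therefore be generated to polynomially many digits in polynomial time, with overall total variation error $o(1)$.

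**Lemma E.2** (A rule gives a test)**.** *Suppose a reduction produces an instance and data $Y$ with the following laws, up to total variation $o(1)$.*

- *Under the null, given the instance, $Y$ is pure noise.*
- *Under the alternative, given the instance and a latent feasible $\Theta$ with $L(\Theta)>0$, $Y$ follows (1).*

*If $\rho_R(\delta)/L(\Theta)\to0$ in probability under the alternative, then one call to $\delta$ gives a successful test.*

*Proof.* Draw a uniform sign $\sigma$, and declare the alternative when $\delta(\sigma Y)=\sigma$. Under the null, $\sigma Y$ is independent of $\sigma$ given the instance, so the error probability is $1/2+o(1)$. Under the alternative, the conditional error probability is at most $\min\{1,\rho_R(\delta)/(2L(\Theta))\}$, whose expectation tends to zero. □

### E.2 Random profiles have small minimax regret

For $H\subseteq[d]^2$, let $\mathcal I_H$ be the instance with $G=\mathbf 1\mathbf 1^\top$, noise level one on $H$, and noise level $\eta$ off $H$. Let $H_0$ contain each cell independently with probability $3/4$. A *matching* is a set of cells in distinct rows and distinct columns.

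**Lemma E.3** (Precise cross cells)**.** *Put $q=2r+1$ and $\ell=\lceil3q^44^{q^2}\log d\rceil$. With probability $1-o(1)$, every matching of size $\ell$ contains cells $(i_1,j_1),\dots,(i_q,j_q)$ such that $(i_a,j_b)\notin H_0$ for all $a\ne b$.*

*Proof.* Fix a matching of size $\ell$. Choose a maximal family of its $q$-subsets in which any two members share at most one cell. A given member shares two cells with at most $\binom q2\binom{\ell-2}{q-2}$ of the $q$-subsets. By maximality, the family has at least

$$\binom\ell q\Big/\left[\binom q2\binom{\ell-2}{q-2}\right]=\binom\ell2\Big/\binom q2^2\ge\ell^2/q^4$$

members. Distinct members have disjoint sets of cross cells. Each therefore has the required property independently, with probability at least $4^{-q^2}$. The probability that all fail is at most $\exp(-\ell^24^{-q^2}/q^4)\le d^{-3\ell}$. A union bound over at most $d^{2\ell}$ matchings finishes the proof. □

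**Lemma E.4** (Regret with a planted block)**.** *Suppose $H_0$ has the property in Lemma E.3. Let $H=H_0\cup(S\times T)$, where $|S|,|T|\le\sqrt d$. Then, for large $d$, the instance $\mathcal I_H$ satisfies*

$$\mathfrak R_\infty\le C_r\sqrt d\,(\log d)^{3/2}.$$

*Proof.* Let $D'$ denote $D$ with the block $S\times T$ set to zero. Define $N(D)$ as the largest magnitude among these linear forms:

- the entries $D_{ij}/s_{ij}$;
- the row sums and column sums of $D'$, divided by $\sqrt d$;
- the sum of $D$ over $S\times T$, divided by $\sqrt d$.

There are at most $4d^2$ forms, and each has noise variance at most one.

Suppose $\operatorname{rank}D\le2r$ and $N(D)\le1$. Call a cell *large* if $|D_{ij}|>2r\eta$. The large cells in rows outside $S$ contain no matching of size $\ell$. Otherwise, Lemma E.3 would give $2r+1$ of them whose cross cells lie outside $H_0$. Those cross cells are in rows outside $S$, so they also lie outside $H$ and have magnitude at most $\eta$. This contradicts Lemma A.2.

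A maximal matching of these large cells therefore has fewer than $\ell$ cells, and its rows and columns cover all of them. The same argument applies to large cells in columns outside $T$. Hence all large cells outside $S\times T$ are covered by a set $A$ of at most $2\ell$ rows and a set $B$ of at most $2\ell$ columns.

Inclusion–exclusion gives

$$L(D)=\sum_{S\times T}D_{ij}+\sum_{i\in A}\sum_jD'_{ij}+\sum_{j\in B}\sum_iD'_{ij}-\sum_{A\times B}D'_{ij}+\sum_{A^c\times B^c}D'_{ij}.$$

Thus

$$|L(D)|\le(4\ell+1)\sqrt d+4\ell^2+2r\eta d^2\le C_r\sqrt d\log d.$$

Apply Lemma A.1. □

### E.3 Proof of Theorem 5.1

Suppose an algorithm satisfies (7). Take a PC input on $n$ vertices with clique size $k=\lceil n^{1/2-\varepsilon/4}\rceil$, and let $d=\lfloor n/2\rfloor$. Let $x_{ij}$ indicate the edge between vertices $i$ and $d+j$, for $i,j\in[d]$.

Under the null, these are independent fair bits. Under the alternative, they equal one on a block $S\times T$ and are independent fair bits elsewhere. With probability $1-o(1)$,

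$$k/3\le|S|,|T|\le k\le\sqrt d.$$

Set $\mu=\min\{R/k,\ 1/\log d\}$, and take $f$ from Lemma E.1 with $p=1$. Process the cells independently:

1. If $x_{ij}=1$, put the cell in $H$ and draw $Y_{ij}\sim f$.
2. If $x_{ij}=0$, toss a fair coin. On heads, put the cell in $H$ and draw $Y_{ij}\sim3\varphi-2f$. On tails, leave it outside $H$ and draw $Y_{ij}\sim N(0,\eta^2)$.

For a fair input bit, the cell enters $H$ with probability $3/4$. Conditional on entering, its observation is exactly standard Gaussian, because

$$\tfrac12f+\tfrac14(3\varphi-2f)=\tfrac34\varphi .$$

Under the null, $Y$ is therefore pure noise for $\mathcal I_H$. Under the alternative, $H$ has the law of $H_0\cup(S\times T)$. Given $(S,T,H)$, the data are within total variation $k^2d^{-3}$ of (1) with

$$\Theta=\mu\mathbf 1_S\mathbf 1_T^\top .$$

This matrix has rank at most one and $\|\Theta\|_s\le\mu k\le R$. With probability $1-o(1)$,

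$$L(\Theta)\ge\frac{\mu k^2}9\ge\frac{k^2}{9\sqrt d\log d}\min\{R,\sqrt d\}.$$

Combine this with (7), Lemmas E.3 and E.4, and $k^2\ge d^{1-\varepsilon/2}$. With probability $1-o(1)$,

$$\frac{\rho_R(\delta)}{L(\Theta)}\le C_r\frac{d^{1-\varepsilon}(\log d)^{5/2}}{k^2}\le C_rd^{-\varepsilon/2}(\log d)^{5/2}\longrightarrow0 .$$

Lemma E.2 now gives a successful polynomial-time test, contradicting PC. □

### E.4 Proof of Theorem 5.2

**Instance.** Let $k=\lceil n^{1-\varepsilon}\rceil$ and $d=3kn$. Divide $[d]$ into $k$ groups of size $3n$. Take $G=I_d$. Set $s_{ij}=\eta$ for distinct indices in the same group, and $s_{ij}=1$ otherwise. Note that $k\le\sqrt d$ and $k\ge c\,d^{(1-\varepsilon)/2}$.

**Minimax regret.** For every $B\subseteq[d]$ of size $2rk$, fix a $1/4$-net of the unit sphere of $\mathbb R^B$ with at most $9^{2rk}$ points. Define $N$ using the forms $D_{ij}/s_{ij}$ and the forms $x^\top Dy$, where $x$ and $y$ belong to the same net. There are at most $d^2+(81d)^{2rk}$ forms, each with noise variance at most one.

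Suppose $\operatorname{rank}D\le2r$ and $N(D)\le1$. The net bound gives $\|D_{B\times B}\|_{\mathrm{op}}\le2$ for every such $B$. By Lemma A.2, each group has at most $2r$ diagonal entries exceeding $2r\eta$ in magnitude. Choose $B$ to contain all of them. Since $D_{B\times B}$ has rank at most $2r$,

$$|\operatorname{tr}D|\le2r\|D_{B\times B}\|_{\mathrm{op}}+2r\eta d\le6r.$$

Lemma A.1 gives

$$\mathfrak R_\infty\le C_r\sqrt{k\log d}. \tag{14}$$

**Reduction.** Start from a PPC input with $k$ parts of size $n$. To supply diagonal data, we pad the graph in the manner of Brennan et al. (2019).

Mark every index in $[d]$ with an independent fair bit. Inject each input part uniformly into the marked indices of its group. This fails with probability at most $ke^{-n/6}$, in which case we output an arbitrary answer. Fill the remaining indices with new vertices, whose edges to other groups are independent fair bits.

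Under the null, the marks and the cross-group edges are independent fair bits, up to that failure probability.

Under the alternative, the clique vertex of each group occupies a uniformly chosen marked index. Compare this with the ideal law in which that index is chosen uniformly from the group and marked, while all other marks are fair bits. Ignoring the failure event, the likelihood ratio of the ideal law to the actual law in one group is $2M/(3n)$, where $M\sim\operatorname{Bin}(3n,1/2)$ counts the marks. Its second moment is $1+1/(3n)$. Over all groups, the $\chi^2$ divergence is

$$\big(1+1/(3n)\big)^k-1=o(1).$$

We may thus assume the following law. There is a set $S$ containing one index from each group. Its marks and internal edges equal one, and all other marks and cross-group edges are independent fair bits.

Set $\mu=1/\log d$. Map each bit equal to one to a draw from $f$, and each bit equal to zero to a draw from $2\varphi-f$. Use $p=1$ to turn the mark of $i$ into $Y_{ii}$. Use $p=2$ to turn a cross-group edge into $(Y_{ij},Y_{ji})$. Fill the remaining cells with independent $N(0,\eta^2)$ noise.

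A fair bit produces exactly the density $\varphi$. The null therefore gives pure noise, up to total variation $o(1)$. The alternative gives, to the same accuracy, model (1) with

$$\Theta=\mu\mathbf 1_S\mathbf 1_S^\top .$$

This matrix has rank one and vanishes on every cell with noise level $\eta$. It satisfies $\|\Theta\|_s=\mu k\le\sqrt d$ and $L(\Theta)=k/\log d$.

If polynomial-size circuits had $\rho_{\sqrt d}(\delta)\le d^{1/4-\varepsilon}\mathfrak R_{\sqrt d}$, then (14) would give

$$\frac{\rho_{\sqrt d}(\delta)}{L(\Theta)}\le C_r\frac{d^{1/4-\varepsilon}(\log d)^{3/2}}{\sqrt k}\le C_rd^{-3\varepsilon/4}(\log d)^{3/2}\longrightarrow0 .$$

Lemma E.2 would then give successful polynomial-size circuits, contradicting PPC. □
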